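\documentclass[11pt]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newcommand\eps\varepsilon
\newcommand\ph\varphi
\newcommand\speps{{\rm spec}_\eps}
\newcommand\Speps{{\rm Spec}_\eps}
\newcommand\Stab{{\rm Stab}}
\newcommand\dist{{\rm dist}}
\newcommand\clos{{\rm clos}\,}
\newcommand\BDO{{\rm BDO}}
\newcommand\BDS{{\rm BDS}}
\newcommand\C{{\mathbb C}}
\newcommand\Z{{\mathbb Z}}
\newcommand\N{{\mathbb N}}
\newcommand\cB{{\mathcal B}}
\newcommand\cI{{\mathcal I}}
\newcommand\cS{{\mathcal S}}
\newcommand\head[1]{\medskip\noindent{\bf #1\ }}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{\bf Finite sections: an averaging proof of the limsup formulas\\ for norms, inverses and pseudospectra}
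\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}\footnotesize
{\sc Abstract.}
For a band-dominated sequence $(A_n)$ on $\ell^p$, Lindner and Schmeckpeper expressed $\limsup\|A_n\|$, $\limsup\|A_n^{-1}\|$ and $\limsup\Speps A_n$ as maxima, respectively a union, over the stability indicators of $(A_n)$. We give a short, self-contained proof. Shift $A_n$ to a random site, drawn from the mass distribution of an almost extremal vector. For $p<\infty$, a weak limit of the resulting laws lives on the stability indicators, and almost every indicator is extremal. Fredholm theory and the nested localisation behind the earlier proof are not needed. The two norm formulas are proved on $\ell^p(\Z^d,Y)$ for all $p\in[1,\infty]$ and all Banach spaces $Y$, provided the matrix entries form a relatively compact set. The pseudospectral formula is proved for all $p$ if $Y=\C$, and under the usual Globevnik property otherwise. That assumption cannot be omitted, even for $\dim Y=4$.
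\end{quote}

\noindent
{\it Mathematics subject classification (2020):} 47A10; Secondary 47B36, 65J10.\\
{\it Keywords and phrases:} finite sections, stability, limit operator, lower norm, pseudospectrum

\section{Introduction}
When an infinite matrix is replaced by growing finite matrices $A_n$, one wants to know how large $A_n$ and $A_n^{-1}$ become and where the pseudospectra of $A_n$ cluster. For band-dominated matrices, all of this can be read off from the limits of shifted copies of $A_n$. This is the main theorem of Lindner and Schmeckpeper \cite{LS}. Our aim is to derive it from first principles.

\head{Stability.}
Put $\|B^{-1}\|:=\infty$ if $B$ is not invertible. A sequence $(A_n)$ with $\limsup\|A_n^{-1}\|<\infty$ is called {\sl stable}. The {\sl pseudospectra} $\speps B$ and $\Speps B$ consist of the $\lambda\in\C$ for which $\|(B-\lambda I)^{-1}\|$ is $>1/\eps$ and $\ge1/\eps$, respectively. For sets $T_n$ in a metric space, $\limsup T_n$ is the closed set of all partial limits of sequences $t_n\in T_n$.

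\head{The operators.}
Let $X=\ell^p(\Z^d,Y)$ with a complex Banach space $Y\ne\{0\}$. A {\sl band operator} of propagation at most $w$ is a sum $\sum_{|m|\le w}M_{b_m}S_m$. Here $|\cdot|$ is the maximum norm, $(S_mx)_i=x_{i-m}$, and $M_b$ is multiplication by $b\in\ell^\infty(\Z^d,L(Y))$. The norm closure of the band operators is $\BDO$. An operator, or a sequence of operators, is {\sl rich} if the set of all its matrix entries is relatively compact in $L(Y)$. For $\dim Y<\infty$ this follows from boundedness.

For $\varnothing\ne\Omega\subseteq\Z^d$, let $P_\Omega$ be the canonical projection onto $X_\Omega:=\ell^p(\Omega,Y)$. An {\sl operator on $\Omega$} is an operator $B=P_\Omega BP_\Omega$ whose norm, inverse and pseudospectra are taken in $X_\Omega$. Its {\sl translate} $B^{(k)}:=S_{-k}BS_k$ is an operator on $\Omega-k$. We write $B_j\to B$ if every matrix entry converges in $L(Y)$ and the characteristic functions of the underlying sets converge pointwise.

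\head{Approximants and their stability indicators.}
Fix nonempty sets $\Omega_n\subseteq\Z^d$. The standard choice is $\Omega_n=Q_n:=\{-n,\dots,n\}^d$. Let $\BDS$ consist of the bounded rich sequences $(A_n)$, with $A_n$ an operator on $\Omega_n$, that have the following property: for every $\eta>0$ there is a $w$ such that each $A_n$ is within $\eta$ of a band operator of propagation at most $w$. Put
\[
\cB(A_n)\ :=\ \big\{\,B\ :\ A_{n_j}^{(k_j)}\to B\ \text{ for some }n_j\to\infty,\ k_j\in\Omega_{n_j}\big\}.
\]

Suppose now that the $\Omega_n$ are finite and that every point of $\Z^d$ lies in almost all of them. The {\sl finite section algebra} $\cS$ is the closed algebra generated, in the norm $\sup_n\|A_n\|$, by the sequences $(P_{\Omega_n}TP_{\Omega_n})$ with rich $T\in\BDO$. Every $(A_n)\in\cS$ is in $\BDS$ and has a limit $A$, see Lemma~\ref{lem:S}. With $\partial\Omega:=\{k:\dist(k,\Z^d\setminus\Omega)=1\}$, put
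\[
\Stab(A_n)\ :=\ \{A\}\cup\big\{\,B\ :\ A_{n_j}^{(k_j)}\to B\ \text{ for some }n_j\to\infty,\ k_j\in\partial\Omega_{n_j}\big\}.
\]
For $d=1$ and $\Omega_n=Q_n$, this means $k_j=\pm n_j$. Up to translates, $\cB(A_n)$ and $\Stab(A_n)$ are the two sets of {\sl stability indicators} in \cite{LS}, see Remark~\ref{rem:same}.

\head{The result.}
We prove Propositions 4.2, 4.3 and 4.5 of \cite{LS}, which make up formula (3) there, in the setting of \cite[\S8]{LS}.

\begin{theorem}\label{thm:main}
Let $p\in[1,\infty]$ and $d\in\N$. Let either $(A_n)\in\BDS$ and $\cI=\cB(A_n)$, or $(A_n)\in\cS$ and $\cI=\Stab(A_n)$. Then
\begin{align}
\limsup\|A_n\|\ &=\ \max_{B\in\cI}\|B\|,\label{eq:a}\\
\limsup\|A_n^{-1}\|\ &=\ \max_{B\in\cI}\|B^{-1}\|.\label{eq:b}
\end{align}
In particular, stability of $(A_n)$ is equivalent to invertibility of all $B\in\cI$. If $\eps>0$ and
\begin{equation}\label{eq:G}\tag{G}
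\Speps B=\clos\speps B\qquad\text{for all }B\in\cI,
\end{equation}
then also
\begin{equation}\label{eq:c}
\limsup\speps A_n\ =\ \limsup\Speps A_n\ =\ \clos\bigcup_{B\in\cI}\speps B\ =\ \bigcup_{B\in\cI}\Speps B.
\end{equation}
Condition \eqref{eq:G} holds for all $p\in[1,\infty]$ if $Y=\C$. More generally, it holds if $X$ or $\ell^q(\Z^d,Y^*)$, where $1/p+1/q=1$, is complex uniformly convex.
\end{theorem}

The Globevnik property \eqref{eq:G} is also an input to the proof in \cite{LS}. It is described there as automatic for $\dim Y<\infty$, but this depends on the norm of $Y$: in Example~\ref{ex:G}, \eqref{eq:c} fails with $\dim Y=4$. The subsequence formulas and convergence criteria of \cite{LS} are deduced in Section~\ref{sec:lim}.

\head{History: stability indicators.}
Formulas of this kind go back to the convolution and Toeplitz case, see B\"ottcher \cite{Bo}. Band-dominated operators were treated by Rabinovich, Roch and Silbermann \cite{RRS}, and the three formulas for $\cS$ were obtained by Seidel and Silbermann \cite{SS}. The proof in \cite{LS}, which builds on \cite[\S6]{HLS} and reaches $\BDS$, stacks the $A_n$ into an operator $\oplus A_n$ over $\Z^{d+1}$. It then invokes the Fredholm criterion of \cite{RRS,LiSei}, the essential norm formula \cite[Thm.~3.2]{HLS}, and two theorems on regularizers \cite[Thms.~16, 21]{Sei}. The delicate point is that the extrema are attained. Lindner and Seidel \cite[Thm.~8]{LiSei} achieved this by localising and recentring repeatedly in nested windows with summable errors. For a related attainment theorem in groupoid $C^*$-algebras, see Exel \cite{Exel}.

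\head{More history: localisation.}
The commutator estimate in Lemma~\ref{lem:loc} is the technique of Chandler-Wilde, Chonchaiya and Lindner \cite{CCL}; see also \cite[Prop.~6]{LiSei} and \cite[Prop.~5.1]{CLS}. The tent functions of Section~\ref{sec:end} are used as in \cite[Prop.~6]{LiSei}. The conclusion of Lemma~\ref{lem:loc} is modelled on Agmon's lower bound for a quadratic form by local ground state energies \cite{Ag}. Taking weak limits of randomly rooted objects is a familiar device, see e.g.~\cite{BS}.

\head{What becomes simpler?}
In \cite{LiSei,CCL,CLS}, an average over all windows serves to select one good window of a given size. Windows of different sizes may lie far apart, which is why \cite{LiSei} has to nest them. We keep the average. Its weights $\|x_i\|^p$ do not depend on the window size, so one probability measure serves all sizes. Attainment then follows because a function cannot exceed its mean everywhere.

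This argument, Proposition~\ref{prop:key}, is the new step. It treats norm and lower norm together and applies directly to the $A_n$. There is no stacked operator, quotient algebra, Fredholm criterion or regularizer, and no induction over scales. Beyond textbook analysis, we only quote the complex uniform convexity of $\ell^p$ for $p<\infty$, and only to verify \eqref{eq:G}.

\section{Two examples}
Let $X=\ell^2(\Z)$ and $A_n=P_{Q_n}AP_{Q_n}$. Given a unit vector $x$ that makes $\|A_nx\|$ small, draw a site $k$ with probability $|x_k|^2$ and look at $A_n^{(k)}$.

\begin{example}[mass in the interior]
Let $A=2I-S_1-S_{-1}$ and let $x$ be constant on $Q_n$. Then $\|A_nx\|^2=2/(2n+1)\to0$. However these vectors are shifted, they tend to zero entrywise. The random operators $A_n^{(k)}$ do have a useful limit. Since $k$ is far from $\pm n$ with high probability, their laws tend to the point mass at $A$, and $A$ is not invertible.
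\end{example}

\begin{example}[mass in a corner]
Let $A=S_1-\frac12I$, which is invertible, and let $x_i$ be proportional to $2^i$ on $Q_n$. Again $\|A_nx\|\to0$. Now the probability of $k=n-m$ tends to $\frac34\,4^{-m}$. The limiting law lives on the translates of the compression of $A$ to $\{i\le0\}$, which annihilates $(2^i)_{i\le0}$.
\end{example}

In both cases the limiting law finds an indicator that causes the instability.

\section{Tools and notations}\label{sec:tools}
Until Section~\ref{sec:end} we take $p\in(1,\infty)$. This enters only through \eqref{eq:mu}, \eqref{eq:mono} and Proposition~\ref{prop:key}, which are extended to $p\in\{1,\infty\}$ there. Fix $(A_n)\in\BDS$ and write $c:=\sup\|A_n\|$, $\cB:=\cB(A_n)$ and $P_r:=P_{Q_r}$.

\head{Lower norm and transpose.}
For a band-dominated operator $B$ on $\Omega$, put
\[
\nu(B):=\inf\{\|Bx\|:x\in X_\Omega,\ \|x\|=1\}\qquad\text{and}\qquad\mu(B):=1/\|B^{-1}\|.
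\]
Let $B'$ be the Banach space adjoint. It acts on $\ell^q(\Omega,Y^*)$ and has the entries $(B_{ji})^*$. As is well known,
\begin{equation}\label{eq:mu}
\mu(B)\ =\ \mu(B')\ =\ \min\{\nu(B),\nu(B')\}.
\end{equation}
In particular, $\lambda\mapsto\mu(B-\lambda I)$ has Lipschitz constant $1$.

\head{Band approximation.}
We use the usual Fej\'er means. There are $w^d$ grids that divide $\Z^d$ into cubes of side $w$. Let $\sigma_wB$ be the average of the corresponding block diagonal parts of $B$. Then $\|\sigma_wB\|\le\|B\|$, and $\sigma_w$ commutes with translation. It multiplies the $m$th diagonal by $\prod_{l=1}^d(1-|m_l|/w)_+$, which vanishes for $|m|\ge w$ and tends to $1$ as $w\to\infty$. So $\|B-\sigma_wB\|\to0$ uniformly on bounded sets of band operators of bounded propagation. By approximation,
\[
\eta_w\ :=\ \sup_n\|A_n-\sigma_wA_n\|\ \to\ 0\qquad\text{as }w\to\infty.
\]
Also note that, for a bounded sequence of band operators of bounded propagation,
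\begin{equation}\label{eq:fatou}
C_j\to C\quad\text{implies}\quad\|C\|\le\sup\|C_j\|,
\end{equation}
because $C_jx\to Cx$ in every coordinate.

\head{The space of translates.}
Identify an operator on $\Omega$ with the pair formed by $\Omega$ and its matrix. Let $K_m$ be the closure of $\{A_n^{(k)}:n\ge m,\ k\in\Omega_n\}$ with respect to $\to$, and put $K:=K_1$. By richness, $K$ is a closed subset of a countable product of compact metric spaces. Hence $K$ is compact and metrizable, and $\cB=\bigcap_mK_m$. The set $\Omega$ underlying any $B\in K$ contains $0$.

\begin{lemma}\label{lem:K}
Every element of $K$ is the matrix of a unique $B\in\BDO$, and $\|B\|\le c$ and $\|B-\sigma_wB\|\le\eta_w$ for all $w$. If $B_j\to B$ in $K$ then $\|(B_j-B)P_r\|+\|P_r(B_j-B)\|\to0$ for all $r$.
\end{lemma}
\begin{proof}
Let translates $T_j$ of the $A_n$ converge to the given element. Then $\sigma_wT_j\to C_w$ with band operators $C_w$. By \eqref{eq:fatou}, $\|C_w\|\le c$ and $\|C_w-C_v\|\le\eta_w+\eta_v$. The norm limit $B$ of $(C_w)$ has the given entries, so $\sigma_wB=C_w$ and both bounds follow. Uniqueness holds since a band-dominated operator is the norm limit of its Fej\'er means. Finally, $B_j-B$ is within $2\eta_w$ of $\sigma_w(B_j-B)$, whose products with $P_r$ involve a fixed finite set of entries.
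\end{proof}

For $B\in K$, an operator on $\Omega$, let $\nu_r(B)$ be the infimum and $N_r(B)$ the supremum of $\|Bx\|$ over the unit vectors supported in $\Omega\cap Q_r$. By Lemma~\ref{lem:K}, $\nu_r$ and $N_r$ are continuous on $K$. Since finitely supported vectors are dense,
\begin{equation}\label{eq:mono}
\nu_r(B)\downarrow\nu(B)\qquad\text{and}\qquad N_r(B)\uparrow\|B\|\qquad\text{as }r\to\infty.
\end{equation}

\begin{remark}\label{rem:same}
By Lemma~\ref{lem:K}, convergence in $K$ is the $\mathcal P$-convergence of \cite[\S8]{LS}. For $Y=\C$ and $p\in(1,\infty)$ it is strong convergence. So $\Stab(A_n)$ is the set in \cite[Def.~5.4]{LS}.

For $\BDS$, the indicators in \cite{LS} are the layers of the limit operators of $\oplus A_n$, each taken on its own underlying set, with empty layers discarded \cite[Rem.~5.3]{LS}. The shift of $\oplus A_n$ by $(k_j,n_j)$ has the layers $A_{n_j+m}^{(k_j)}$, $m\in\Z$. If $(k_j,n_j)$ tends to infinity and a limit layer is nonempty, then $n_j\to\infty$ and that layer is a translate of an element of $\cB$. Conversely, let $A_{n_j}^{(k_j)}\to B\in\cB$. By richness and the proof of Lemma~\ref{lem:K}, the shifts of $\oplus A_n$ converge along a subsequence, and $B$ is layer $0$ of the limit.
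\end{remark}

\section{The $\limsup$ formulas for $(A_n)\in\BDS$}
\subsection{Averaging over the sites}
We first bound $\|Bx\|$ from both sides by averages of local quantities.

\begin{lemma}\label{lem:loc}
There are numbers $\delta_r\to0$ such that, for every $B\in K$, acting on $\Omega$, and every unit vector $x\in X_\Omega$,
\[
\Big(\sum_{i\in\Omega}\nu_{2r}(B^{(i)})^p\,\|x_i\|^p\Big)^{1/p}-\delta_r\ \le\ \|Bx\|\ \le\
\Big(\sum_{i\in\Omega}N_{2r}(B^{(i)})^p\,\|x_i\|^p\Big)^{1/p}+\delta_r.
\]
\end{lemma}
\begin{proof}
For $k\in\Z^d$, let $\ph_k$ be $(\#Q_r)^{-1/p}$ times the characteristic function of $k+Q_r$. Then $\sum_k\ph_k^p\equiv1$, so $\sum_k\|\ph_ky\|^p=\|y\|^p$ for all $y\in X$. Hence the seminorm
\[
e(T)\ :=\ \Big(\sum_k\|T\ph_kx-\ph_kTx\|^p\Big)^{1/p}
\]
satisfies $e(T)\le2\|T\|$. For $T=M_bS_m$ we have $T\ph_k-\ph_kT=(\ph_{k+m}-\ph_k)T$, which gives $e(T)\le\|\ph_m-\ph_0\|_p\|b\|_\infty$. Writing $B=(B-\sigma_wB)+\sigma_wB$, we get
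\[
e(B)\ \le\ \delta_r\ :=\ \inf_w\Big(2\eta_w+c\sum_{|m|<w}\|\ph_m-\ph_0\|_p\Big).
\]
For fixed $m$, $\|\ph_m-\ph_0\|_p\to0$ as $r\to\infty$, so $\delta_r\to0$.

By Minkowski's inequality, $\|Bx\|$ differs by at most $\delta_r$ from the $p$th root of
\[
\sum_k\|B\ph_kx\|^p\ =\ \sum_i\|x_i\|^p\sum_k\ph_k(i)^p\,t_k^p,\qquad\text{where}\quad t_k:=\frac{\|B\ph_kx\|}{\|\ph_kx\|}
\]
and $0/0:=0$. If $\ph_k(i)x_i\ne0$ then $\ph_kx$ is a nonzero vector supported in $\Omega\cap(i+Q_{2r})$. So $\nu_{2r}(B^{(i)})\le t_k\le N_{2r}(B^{(i)})$. Insert this and use $\sum_k\ph_k(i)^p=1$.
\end{proof}

\begin{proposition}\label{prop:key}
Let $n_j\to\infty$ and let $x^j\in X_{\Omega_{n_j}}$ be unit vectors with $\|A_{n_j}x^j\|\to t$. Then there are $B,C\in\cB$ with $\nu(B)\le t\le\|C\|$.
\end{proposition}
\begin{proof}
Let $\rho_j$ be the law of $A_{n_j}^{(i)}\in K$ when $i\in\Omega_{n_j}$ is drawn with probability $\|x^j_i\|^p$. Since $K$ is compact and metrizable, a subsequence of $(\rho_j)$ converges weakly to a Borel probability measure $\rho$. Each $K_m$ is closed and has $\rho_j(K_m)=1$ for large $j$. So $\rho(K_m)=1$ for all $m$, that is, $\rho(\cB)=1$.

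Lemma~\ref{lem:loc}, applied to a translate of $A_{n_j}$, says that
\[
\|\nu_{2r}\|_{L^p(\rho_j)}-\delta_r\ \le\ \|A_{n_j}x^j\|\ \le\ \|N_{2r}\|_{L^p(\rho_j)}+\delta_r.
\]
Let $j\to\infty$, using the continuity of $\nu_{2r}$ and $N_{2r}$. Then let $r\to\infty$, using \eqref{eq:mono} and bounded convergence. The result is
\[
\int_\cB\nu(B)^p\,d\rho(B)\ \le\ t^p\ \le\ \int_\cB\|B\|^p\,d\rho(B).
\]
So neither $\nu(B)>t$ nor $\|B\|<t$ can hold for all $B\in\cB$.
\end{proof}

\subsection{The $\limsup$ of $\|A_n\|$ and of $\|A_n^{-1}\|$}
\begin{proposition}\label{prop:norms}
For $(A_n)\in\BDS$, we have
\begin{equation}\label{eq:two}
\limsup\|A_n\|=\max_{B\in\cB}\|B\|,\qquad\liminf\nu(A_n)=\min_{B\in\cB}\nu(B)
\end{equation}
and
\begin{equation}\label{eq:lambda}
\liminf\mu(A_n-\lambda I)\ =\ \min_{B\in\cB}\mu(B-\lambda I),\qquad\lambda\in\C.
\end{equation}
\end{proposition}
\begin{proof}
If $A_{n_j}^{(k_j)}\to B\in\cB$ then, by continuity, $N_r(B)\le\limsup\|A_n\|$ and $\nu_r(B)\ge\liminf\nu(A_n)$ for all $r$. By \eqref{eq:mono}, $\|B\|$ and $\nu(B)$ obey the same bounds. Proposition~\ref{prop:key} applies with $t=\limsup\|A_n\|$ and with $t=\liminf\nu(A_n)$, so both bounds are attained. This proves \eqref{eq:two}.

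The sequences $(A_n-\lambda I)$ and $(A_n'-\lambda I)$ are rich and band-dominated, too. Convergence is entrywise and taking adjoints of entries is isometric, so their indicators are the operators $B-\lambda I$ and $B'-\lambda I$ with $B\in\cB$. Apply the second formula in \eqref{eq:two} to both sequences and take the smaller value. By \eqref{eq:mu}, this is \eqref{eq:lambda}.
\end{proof}

Taking reciprocals at $\lambda=0$, we have \eqref{eq:a} and \eqref{eq:b} for $\cI=\cB$.

\subsection{The $\limsup$ of the pseudospectra}
\begin{proposition}\label{prop:ps}
Suppose \eqref{eq:lambda} holds with a set $\cI$ in place of $\cB$. Then \eqref{eq:G} implies \eqref{eq:c}.
\end{proposition}
\begin{proof}
We argue as in \cite[Prop.~4.5]{LS}. With $f(\lambda):=\liminf\mu(A_n-\lambda I)$,
\[
\bigcup_{B\in\cI}\speps B=\{f<\eps\}\ \subseteq\ \limsup\speps A_n\ \subseteq\ \limsup\Speps A_n\ \subseteq\ \{f\le\eps\}=\bigcup_{B\in\cI}\Speps B.
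\]
The last inclusion uses that the functions $\mu(A_n-\lambda I)$ have Lipschitz constant $1$. By \eqref{eq:G}, the union on the right lies in the closure of the union on the left. Since $\limsup\speps A_n$ is closed, \eqref{eq:c} follows.
\end{proof}

A Banach space is {\sl complex uniformly convex} if $\|u_j\|\to1$ and $\sup_{|\zeta|\le1}\|u_j+\zeta v_j\|\le1$ together imply $v_j\to0$. Scalar $\ell^p$ has this property for $1<p<\infty$, being uniformly convex, and for $p=1$ by \cite{Gl1}. So for $Y=\C$ the next lemma applies to every $p$. It is due to Globevnik \cite{Gl2} and Shargorodsky \cite{Sh}; we include the argument for completeness.

\begin{lemma}
If $X$ or $\ell^q(\Z^d,Y^*)$ is complex uniformly convex then \eqref{eq:G} holds.
\end{lemma}
\begin{proof}
By \eqref{eq:mu} we may replace $B$ by $B'$, so let $B$ act on a complex uniformly convex space. Clearly $\clos\speps B\subseteq\Speps B$. Suppose some point, without loss $0$, lies only in the larger set. With $R:=B^{-1}$, there is then an $s>0$ such that $\|(B-zI)^{-1}\|\le\|R\|=1/\eps$ for $|z|\le2s$. Average $(B-ze^{i\theta}I)^{-1}=\sum_{k\ge0}z^ke^{ik\theta}R^{k+1}$ against the probability density $(1+\cos\theta)/2\pi$ on $[0,2\pi]$. This gives $\|R+\zeta sR^2\|\le\|R\|$ for $|\zeta|\le1$. For unit vectors $x^j$ with $\|Rx^j\|\to\|R\|$, convexity yields $R^2x^j\to0$. But $R^2$ is invertible.
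\end{proof}

\section{The case $(A_n)\in\cS$: reduction to $\Stab(A_n)$}
Far from the boundary of $\Omega_n$, a sequence in $\cS$ looks like its limit.

\begin{lemma}\label{lem:S}
Every $(A_n)\in\cS$ is in $\BDS$, and there is a rich $A\in\BDO$ with
\[
\sup\big\{\|(A_n)_{ij}-A_{ij}\|\ :\ n\in\N,\ i,j\in\Z^d,\ \dist(i,\Z^d\setminus\Omega_n)>r\big\}\ \to\ 0\qquad\text{as }r\to\infty.
\]
In particular, $A_n\to A$.
\end{lemma}
\begin{proof}
First let $(A_n)$ be a finite sum of products of sequences $(P_{\Omega_n}TP_{\Omega_n})$ with rich band operators $T$. Let $A$ be the same expression without the projections. The entries of $A_n$ and $A$ are sums of boundedly many products of entries of the factors, so $(A_n)$ and $A$ are rich. Their propagation is bounded. Their $i$th rows agree once $\dist(i,\Z^d\setminus\Omega_n)$ exceeds the sum of the propagations of all factors. By \eqref{eq:fatou}, the linear map $(A_n)\mapsto A$ is a contraction.

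Such sequences are dense in $\cS$, as one sees by replacing each $T$ by $\sigma_wT$. All assertions pass to uniform limits.
\end{proof}

\begin{proposition}
Let $(A_n)\in\cS$. Then $\Stab(A_n)\subseteq\cB$, and every $B\in\cB$ is a translate of an element of $\Stab(A_n)$ or satisfies
\[
\|B\|\le\|A\|\qquad\text{and}\qquad\mu(B-\lambda I)\ge\mu(A-\lambda I),\quad\lambda\in\C.
\]
\end{proposition}
\begin{proof}
The inclusion holds since $A_n\to A$. Let $A_{n_j}^{(k_j)}\to B$ with $n_j\to\infty$ and $k_j\in\Omega_{n_j}$.

If $\dist(k_j,\Z^d\setminus\Omega_{n_j})$ has a bounded subsequence, there is an $m\in\Z^d$ with $k_j+m\in\partial\Omega_{n_j}$ for infinitely many $j$. Then $B^{(m)}\in\Stab(A_n)$.

Otherwise $A^{(k_j)}\to B$, by Lemma~\ref{lem:S}. So $B$ is an indicator of the constant sequence $(A,A,\dots)$ of operators on $\Z^d$. Proposition~\ref{prop:norms} for that sequence gives both inequalities.
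\end{proof}

Hence the maximum in \eqref{eq:two} and the minimum in \eqref{eq:lambda} are attained in $\Stab(A_n)$. Together with Proposition~\ref{prop:ps}, this completes the proof of Theorem~\ref{thm:main} for $p\in(1,\infty)$.

\section{Subsequences, proper limits and condition numbers}\label{sec:lim}
Let $h=(h_n)$ be strictly increasing in $\N$. Theorem~\ref{thm:main} applies as it stands to $(A_{h_n})$ and the sets $\Omega_{h_n}$. This gives the subsequence formulas for norms, inverses and pseudospectra in \cite[\S6]{LS}. The corresponding set of indicators is $\cI_h=\limsup O_{h_n}\subseteq K$, where, in the two cases of the theorem,
\[
O_n:=\{A_n^{(k)}:k\in\Omega_n\}\qquad\text{or}\qquad O_n:=\{A\}\cup\{A_n^{(k)}:k\in\partial\Omega_n\}.
\]
As in \cite{LS}, call $g$ {\sl minimizing} if $\cI_h=\cI_g$ for all subsequences $h$ of $g$. Let $s(A_n)$ be one of $\|A_n\|$, $\|A_n^{-1}\|$ and $\Speps A_n$, and let $s(\cI)$ be the corresponding right-hand side in Theorem~\ref{thm:main}. Numbers converge in $[0,\infty]$ and sets in the Hausdorff metric.

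\begin{proposition}
In the setting of Theorem~\ref{thm:main}, with \eqref{eq:G} assumed if $s=\Speps$, the following hold.

{\bf a)} Every strictly increasing sequence in $\N$ has a minimizing subsequence.

{\bf b)} If $g$ is minimizing then $s(A_{g_n})\to s(\cI_g)$, and all partial limits of $s(A_n)$ arise in this way. The sequence $s(A_n)$ converges if and only if $s(\cI_g)=s(\cI)$ for all minimizing $g$.

{\bf c)} If $\liminf\|A_n\|>0$ then $\kappa(A_n):=\|A_n\|\|A_n^{-1}\|$ satisfies
\[
\limsup\kappa(A_n)\ =\ \max_{g\ \rm minimizing}\Big(\max_{B\in\cI_g}\|B\|\cdot\max_{B\in\cI_g}\|B^{-1}\|\Big),
\]
and $\liminf\kappa(A_n)$ is the minimum over $g$ of the same products.
\end{proposition}
\begin{proof}
a) Fix a countable base of $K$. A diagonal argument gives a subsequence $g$ such that each base set meets either almost all or only finitely many $O_{g_n}$. Then every neighbourhood of a point of $\cI_g$ meets almost all $O_{g_n}$. So that point lies in $\cI_h$ for every subsequence $h$ of $g$.

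b) By Theorem~\ref{thm:main}, all subsequences of $s(A_{g_n})$ have the same $\limsup$, namely $s(\cI_g)$. For numbers, and for nonempty compact subsets of a fixed disc, this means convergence. The rest follows from a).

c) Along a minimizing sequence both factors of $\kappa$ converge, the first one to a finite positive limit. So the product converges. Now use a).
\end{proof}

\begin{remark}
The formula for $\limsup\kappa(A_n)$ printed in \cite[Prop.~7.7\,b)]{LS} maximizes the two factors over $g$ separately. It should be read as in c), which is what its proof gives. In \cite[Ex.~4.7\,b)]{LS}, the separate maxima have product $16$, whereas $\lim\kappa(A_n)\approx12.3$. The assumption in c) excludes the product $0\cdot\infty$, which occurs for $A_n=P_n/n$.
\end{remark}

\section{The endpoints $p\in\{1,\infty\}$ and the space $Y$}\label{sec:end}
\subsection{The cases $p=1$ and $p=\infty$}
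It remains to establish \eqref{eq:mu}, \eqref{eq:mono} and Proposition~\ref{prop:key} for these two exponents, which transposition interchanges. For $p=1$ the proofs above are unchanged.

Let $p=\infty$ and put $\tau(i)=\tau_{r,k}(i):=(1-|i-k|/r)_+$. The commutator of $\tau$ with $M_bS_m$ has norm at most $\|b\|_\infty|m|/r$. So, for $B\in K$,
\[
\|B\tau-\tau B\|\ \le\ \delta_r\ :=\ \inf_w\Big(2\eta_w+c\sum_{|m|<w}|m|/r\Big),\qquad\text{and}\quad\delta_r\to0.
\]
If $B$ acts on $\Omega$, $k\in\Omega$ and $x\in X_\Omega$, it follows that
\begin{equation}\label{eq:inf}
\nu_r(B^{(k)})\,\|\tau x\|-\delta_r\|x\|\ \le\ \|\tau Bx\|\ \le\ \big(N_r(B^{(k)})+\delta_r\big)\|x\|.
\end{equation}

\begin{proof}[Proof of \eqref{eq:mono}]
Take $k=0$ in \eqref{eq:inf} and let $r\to\infty$, noting that $\|\tau_{r,0}\,y\|\to\|y\|$ for all $y\in X$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:key}]
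A single site now replaces the random one. Choose $k_j\in\Omega_{n_j}$ with $\|x^j_{k_j}\|\to1$, and let $B$ be a partial limit of $A_{n_j}^{(k_j)}$. The left half of \eqref{eq:inf} gives $\nu_r(B)-\delta_r\le t$. Next choose $k_j\in\Omega_{n_j}$ with $\|(A_{n_j}x^j)_{k_j}\|\to t$, and let $C$ be a partial limit of $A_{n_j}^{(k_j)}$. The right half gives $t\le N_r(C)+\delta_r$. Let $r\to\infty$.
\end{proof}

A band-dominated operator $B$ on $\Omega$ restricts to an operator $B_0$ on $c_0(\Omega,Y)$. For $p=\infty$ we define $B':=B_0^*$. It acts on $\ell^1(\Omega,Y^*)$, has the entries $(B_{ji})^*$ and satisfies $\|B'\|\le\|B\|$. So transposition again preserves $\BDS$.

\begin{proof}[Proof of \eqref{eq:mu}]
After a translation, \eqref{eq:mono} and \eqref{eq:inf} apply to $B$, by considering the constant sequence $(B,B,\dots)$. Since \eqref{eq:mu} holds for $B_0$ and its adjoint, it suffices to show $\mu(B)=\mu(B_0)$. By \eqref{eq:mono}, $\nu(B)=\nu(B_0)=:\nu$. We may assume $\nu>0$ and have to show that $B$ is onto if and only if $B_0$ is. By \eqref{eq:inf},
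\begin{equation}\label{eq:point}
\nu\,\|x_k\|\ \le\ \max_{|i-k|\le r}\|(Bx)_i\|+\delta_r\|x\|,\qquad k\in\Omega,\ r\in\N.
\end{equation}
So $Bx\in c_0$ implies $x\in c_0$, and $B_0$ is onto if $B$ is. Conversely, let $B_0$ be onto and $y\in X_\Omega$. The vectors $x^m:=B_0^{-1}P_my$ are bounded by $\|y\|/\nu$. By \eqref{eq:point}, applied to their differences, they converge in every coordinate to some $x\in X_\Omega$. Band operators preserve bounded coordinatewise convergence, and hence so does $B$. Thus $Bx=y$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\subsection{Condition (G) cannot be omitted}
The following example is not needed for the proof. It adapts the weighted shift idea of \cite{Sh} to a finite-dimensional $Y$.

\begin{example}\label{ex:G}
Let $p=2$, $d=1$, $\Omega_n=Q_n$ and $Y=\C^4$ with
\[
\|y\|^2\ =\ \max(|y_1|,|y_2|)^2+(|y_3|+|y_4|)^2.
\]
Write elements of $X_{Q_n}$ as quadruples $h=(h^1,\dots,h^4)$ of scalar sequences. Orthogonality, $\langle\cdot,\cdot\rangle$ and $|\cdot|_2$ refer to the Euclidean structure.

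Let $a$ be the scalar sequence with $|a|_2=1$ that is a positive multiple of $2^{-i}$ on $\{0,\dots,n\}$ and zero elsewhere. Form the following orthonormal list: first $u:=(a,0,0,0)$, then the unit vectors of component $2$ at the sites $0,\dots,n$, then those of component $4$ at the sites $n,\dots,0$, and finally $v:=(0,0,a,0)$. Let $T$ send each member to the next, with $Tv=0$, and let $T$ be the identity on the orthogonal complement of the list. Put
\[
R_n:=\tfrac16T+\langle\cdot,v\rangle u,\qquad\text{so that}\qquad R_n^{-1}=6\,T^{\top}+\langle\cdot,u\rangle v.
\]
Since $a$ decays exponentially, uniformly in $n$, we have $(R_n^{-1})\in\BDS$.

For $|z|\le1$ put $G:=(I-zT/6)^{-1}$. Let $b_i:=(z/6)^{i+1}$ for $0\le i\le n$ and $b_i:=0$ otherwise, so that $|b_i|\le a_i/2$. Let $x=\alpha v+h$ with $h\perp v$ and $\|x\|=1$. The formula for rank-one perturbations gives
\[
(R_n^{-1}-zI)^{-1}x\ =\ \tfrac16TGx+\frac{\langle Gx,v\rangle}{1-z\langle Gu,v\rangle}\,Gu\ =\ g+\beta\,(a,b,0,0)+o(1)
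\]
as $n\to\infty$, uniformly in $x$ and $z$. Here $\beta:=\alpha+\sum_ib_ih^4_i$, and $g:=\frac16TGh$ satisfies $g\perp u$ and $|g|_2\le|h|_2/5$. With $D:=\sum_i|\alpha a_i+h^3_i|\,|h^4_i|$, we have
\begin{align*}
1=\|x\|^2\ &\ge\ \tfrac12\big(|h^1|_2^2+|h^2|_2^2\big)+|\alpha|^2+|h^3|_2^2+|h^4|_2^2+2D,\\
|\beta|^2\ &\le\ |\alpha|^2+D+|h^3|_2|h^4|_2+\tfrac14|h^4|_2^2,
\end{align*}
so that $|\beta|^2+\frac14|h|_2^2\le1$. At a site where $|\beta b_i+g_i^2|>|\beta a_i+g_i^1|$, we have $|\beta|a_i/2\le|g_i^1|+|g_i^2|$ and hence $|\beta b_i+g_i^2|\le|g_i^1|+2|g_i^2|$. As $g^1\perp a$, it follows that
\[
\|g+\beta\,(a,b,0,0)\|^2\ \le\ |\beta|^2+6|g|_2^2\ \le\ |\beta|^2+\tfrac14|h|_2^2\ \le\ 1.
\]
Together with $R_nv=u$, this shows
\[
1\ \le\ \|R_n\|\ \le\ m_n:=\max_{|z|\le1}\|(R_n^{-1}-zI)^{-1}\|\ \to\ 1.
\]
Now put $A_n:=(m_n+\frac1n)R_n^{-1}$. Then ${\rm Spec}_1A_n$ misses the unit disc for every $n$. But $\|A_n^{-1}\|\to1$, so \eqref{eq:b} yields a $B\in\cB(A_n)$ with $0\in{\rm Spec}_1B$. Thus \eqref{eq:c} fails for $\eps=1$.
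\end{example}

\begin{thebibliography}{99}\small\itemsep0pt
\bibitem{Ag} {\sc S.~Agmon}: {\it Lectures on Exponential Decay of Solutions of Second-Order Elliptic Equations}, Princeton University Press, 1982.

\bibitem{BS} {\sc I.~Benjamini} and {\sc O.~Schramm}: Recurrence of distributional limits of finite planar graphs, {\it Electron. J. Probab.} {\bf 6} (2001), no.~23.

\bibitem{Bo} {\sc A.~B\"ottcher}: Pseudospectra and singular values of large convolution operators, {\it J. Integral Equations Appl.} {\bf 6} (1994), 267--301.

\bibitem{CCL} {\sc S.\,N.~Chandler-Wilde}, {\sc R.~Chonchaiya} and {\sc M.~Lindner}: On spectral inclusion sets and computing the spectra and pseudospectra of bounded linear operators, {\it J. Spectr. Theory} {\bf 14} (2024), 719--804.

\bibitem{CLS} {\sc S.\,N.~Chandler-Wilde}, {\sc M.~Lindner} and {\sc C.~Seifert}: Localisation of pseudospectra on discrete groups, arXiv:2607.29354, 2026.

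\bibitem{Exel} {\sc R.~Exel}: Invertibility in groupoid $C^*$-algebras, arXiv:1302.1728, 2013.

\bibitem{Gl1} {\sc J.~Globevnik}: On complex strict and uniform convexity, {\it Proc. Amer. Math. Soc.} {\bf 47} (1975), 175--178.

\bibitem{Gl2} {\sc J.~Globevnik}: Norm-constant analytic functions and equivalent norms, {\it Illinois J. Math.} {\bf 20} (1976), 503--506.

\bibitem{HLS} {\sc R.~Hagger}, {\sc M.~Lindner} and {\sc M.~Seidel}: Essential pseudospectra and essential norms of band-dominated operators, {\it J. Math. Anal. Appl.} {\bf 437} (2016), 255--291.

\bibitem{LS} {\sc M.~Lindner} and {\sc D.~Schmeckpeper}: Finite sections: stability, spectral pollution and asymptotics of condition numbers and pseudospectra, arXiv:2310.08447, 2023.

\bibitem{LiSei} {\sc M.~Lindner} and {\sc M.~Seidel}: An affirmative answer to a core issue on limit operators, {\it J. Funct. Anal.} {\bf 267} (2014), 901--917.

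\bibitem{RRS} {\sc V.\,S.~Rabinovich}, {\sc S.~Roch} and {\sc B.~Silbermann}: {\it Limit Operators and Their Applications in Operator Theory}, Birkh\"auser, 2004.

\bibitem{Sei} {\sc M.~Seidel}: Fredholm theory for band-dominated and related operators: a survey, {\it Linear Algebra Appl.} {\bf 445} (2014), 373--394.

\bibitem{SS} {\sc M.~Seidel} and {\sc B.~Silbermann}: Finite sections of band-dominated operators -- norms, condition numbers and pseudospectra, {\it Oper. Theory Adv. Appl.} {\bf 228} (2013), 375--390.

\bibitem{Sh} {\sc E.~Shargorodsky}: On the level sets of the resolvent norm of a linear operator, {\it Bull. London Math. Soc.} {\bf 40} (2008), 493--504.
\end{thebibliography}
\end{document}
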